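\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\floatname{algorithm}{Game}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\VCdim}{\operatorname{VCdim}}
\newcommand{\eps}{\varepsilon}

\title{Optimal lower bounds for covers by extremal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extremal class has a sample compression scheme whose size is its VC dimension. Moran and Warmuth proposed to compress an arbitrary class by covering it with $K$ extremal classes of VC dimension $D$, at a cost of $D+\log K$. For a class of VC dimension $d$ on $n$ points, the cover by single concepts costs $O(d\log(n/d))$. We prove that this trivial cover is optimal in the worst case, up to a constant factor, whenever $n$ is between linear and doubly exponential in $d$. For fixed $d\ge400$ and any fixed $D$, we construct classes with $n^{\Omega(d)}$ concepts, of which an extremal class of VC dimension $D$ contains only $n^{o(1)}$. Both results hold for covers by arbitrary distance preserving classes. The proofs use no topology. They rest on a game that forces a single concept to record many independent random sets.
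\end{abstract}

\section{Introduction}

There are two basic ways to give a short explanation of a labeled sample. One can name a consistent concept, as in Occam's razor \cite{BEHW87}. For a class of Vapnik-Chervonenkis (VC) dimension $d$ on $n$ points this takes at most $d\log(en/d)$ bits. Alternatively, one can keep a few examples from which all the labels can be recovered, as in a sample compression scheme \cite{LW86}. Floyd and Warmuth \cite{FW95} conjectured that $O(d)$ examples are always enough.

Moran and Warmuth \cite{MW16} proved the conjecture for extremal classes, and ended their paper by suggesting that the two kinds of explanation be combined. Suppose that a class is covered by $K$ extremal classes of VC dimension at most $D$. Then $\log K$ bits name a class that is consistent with the sample, and $D$ examples do the rest. The conjecture would follow if $D+\log K=O(d)$ could always be achieved.

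How much can be gained in this way? Even a bound such as $d\sqrt{\log n}$ would say that every class is made of large structured pieces. We show that, in the worst case, only a constant factor can be gained over Occam's razor.

\subsection*{Previous work}

Schemes of size $d$ are known for maximum classes \cite{FW95}, for extremal classes \cite{MW16}, and for complexes of oriented matroids \cite{CKP24}. All these classes are \emph{distance preserving}: any two concepts are joined, inside the class, by a shortest path of the Boolean cube. For general classes, Moran and Yehudayoff \cite{MY16} obtained size $\exp(d)$ and Cai et al.\ \cite{Cai26} obtained size $O(d^2\log^2d)$. See \cite{HS26b} for an account of the subsequent improvement to $O(d^2)$. The conjecture itself is open.

Most work on reductions to these families concerns embeddings, that is, the case $K=1$. Chepoi, Knauer and Philibert embedded distance preserving classes of VC dimension two \cite{CKP20}, and oriented matroids \cite{CKP22}, in extremal classes of the same dimension. Rubinstein, Rubinstein and Bartlett \cite{RRB15} showed that an embedding in a maximum class may have to double the dimension.

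The closest work to ours is by Chase, Chornomaz, Hanneke, Moran and Yehudayoff \cite{CCHMY24}. They proved, by a topological argument, that an extremal class of VC dimension $D$ has dual VC dimension at most $2D+1$. Hence an embedding may need $D\ge2^d-1$. Their class has a cheap cover, but a simple variant of it already rules out covers of cost $O(d)$ (see Examples~\ref{ex:one} and~\ref{ex:two}). The dual VC dimension is at most $\min\{2^{d+1},\log n\}$, so it gives no information about larger values of $D$.

\subsection*{Our results}

Our main result (Theorem~\ref{thm:tight}) is that the best cover has worst-case cost
\[
D+\log K=\Theta\bigl(d\log(n/d)\bigr),
\]
for all $n$ from a constant times $d$ up to doubly exponential in $d$. Thus either the number of classes is polynomially related to the Sauer--Shelah bound, or one of the classes has VC dimension of the order of the logarithm of that bound.

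For fixed $d$, we show that no bound on $D$, however large, brings the number of classes below $n^{\Omega(d)}$ (Theorem~\ref{thm:fixed}). In our example, an extremal class of VC dimension $D$ contains only $n^{o(1)}$ of the $n^{\Omega(d)}$ concepts. The special case $K=1$ gives a negative answer to Open Question~1 of \cite{CCHMY24}, which asks whether every class embeds in an extremal class of VC dimension $f(d)$.

The only property of extremal classes that we use is that they are distance preserving. So the bounds would remain an obstacle even if the scheme of \cite{MW16} were extended to all distance preserving classes.

\subsection*{Organization}

Section~\ref{sec:covers} contains the definitions and the formal statements. In Section~\ref{sec:game} we introduce the splitting game, and show that a good strategy forces a distance preserving class to be large. Sections~\ref{sec:tight} and~\ref{sec:fixed} give two strategies, which prove the two theorems. We close with open problems.

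\section{Covers by extremal classes}\label{sec:covers}

\subsection{Preliminaries}

\paragraph{Concepts and traces.}
A concept is a map from a finite domain $X$ to $\{0,1\}$, and we identify it with a subset of $X$. We write $\oplus$ for the symmetric difference. The \emph{trace} of a concept on $Y\subseteq X$ is its restriction to $Y$, and $C|Y$ is the set of traces of the concepts of a class $C$. The set $Y$ is \emph{shattered} if $C|Y=\{0,1\}^Y$, and $\VCdim(C)$ is the largest size of a shattered set. If $|X|=n$ and $\VCdim(C)\le D$ with $1\le D\le n$, then $|C|\le(en/D)^D$ by the Sauer--Shelah Lemma \cite{Sau72,She72}. Logarithms are in base $2$.

\paragraph{Extremal and distance preserving classes.}
A class is \emph{extremal} if it has as many concepts as shattered sets. A class $A$ is \emph{distance preserving} if, for all $z,f\in A$, one can walk from $z$ to $f$ inside $A$ by flipping the points of $z\oplus f$ one at a time, each exactly once. Every extremal class is distance preserving (\cite{Gre98}; see \cite{MW16} for a short proof). A restriction of a distance preserving class is distance preserving, and its VC dimension is no larger.

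\paragraph{Tail bounds.}
Let $Z$ be a sum of independent indicator variables. The Chernoff bounds state that $\Pr[Z\ge2\mu]\le e^{-\mu/3}$ if $\mathbb EZ\le\mu$, and $\Pr[Z\le\mu/2]\le e^{-\mu/8}$ if $\mathbb EZ\ge\mu$.

\subsection{Definition of covers, examples and main theorems}

A \emph{cover} of $C$ is a list of classes $A_1,\dots,A_K$ on the same domain whose union contains $C$. Its \emph{cost} is $\log K+\max_i\VCdim(A_i)$. A class with a single concept is extremal, so $C$ always has a cover by extremal classes of cost $\log|C|$.

\begin{example}\label{ex:one}
\textbf{(Covers can be much better than embeddings)}
Let $m=2^{d+1}-1$. The points are the subsets $x\subseteq[m]$, and concept $i\in[m]$ labels $x$ by $1$ iff $i\in x$. This class has VC dimension $d$ and dual VC dimension $m$. By \cite{CCHMY24}, an extremal class that contains it has VC dimension at least $2^d-1$. The cover by single concepts costs less than $d+1$.
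\end{example}

\begin{example}\label{ex:two}
\textbf{(What the dual VC dimension says about covers)}
Now let $m$ be large, and keep only the points $x$ with $|x|\le2^{d-1}$. The VC dimension is at most $d$, and any $2^{d-1}$ concepts are shattered by the dual class. So if $2D+1<2^{d-1}$, an extremal class of VC dimension $D$ contains at most $2D+1$ of the concepts. The argument requires $D$ to be smaller than both $2^d$ and $\log n$.
\end{example}

\begin{theorem}\label{thm:tight}
There is a constant $c>0$ such that the following holds whenever $n/d\ge1/c$ and $d\ge10^4\log\log(n/d)$. There is a class $C$ on $n$ points, with $\VCdim(C)\le d$, such that every cover of $C$ by at most $(n/d)^{cd}$ distance preserving classes contains a class of VC dimension at least $c\,d\log(n/d)$.
\end{theorem}

Every cover of this class by extremal classes therefore costs at least $c\,d\log(n/d)$, which matches the upper bound $d\log(en/d)$.

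\begin{theorem}\label{thm:fixed}
Fix integers $d\ge400$ and $D\ge1$, and $\eps>0$. For every sufficiently large $n$ there is a class $C$ on $n$ points, with $\VCdim(C)\le d$ and $|C|\ge n^{d/1000}$, such that $|A\cap C|\le|C|^\eps$ for every distance preserving class $A$ of VC dimension at most $D$.
\end{theorem}

A cover of a class also covers its subclasses. So the lower bounds on covers hold for maximal classes too, which is the setting of the proposal in \cite{MW16}. We have not tried to optimize the constants.

\section{The splitting game}\label{sec:game}

Our concepts are simple \emph{templates} with sparse random noise added. The idea is as follows. Let $A$ be distance preserving, let $z\in A$ be $0$ on a large set $P$, and let $f\in A$ be $1$ on $P$ except on a noise set $B$. Walk from $z$ to $f$, and stop when half of $P$ has been flipped. The flipped points form a large set that misses $B$. Few noise sets are missed by a given large set, so the concept that we have reached holds a record of $B$.

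A second walk may destroy this record. It is protected at the points where the second target is $0$, since there the points of $B$ cannot move. The flipped points may be flipped back, but if we stop in time, this leaves a record of a second noise set. We will collect $k$ records in one concept, and conclude that $A$ is very large.

\subsection{Noise}

The following lemma lists what we need from random sets. It is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
There is a constant $N_0$ such that the following holds for all integers $r\ge1$ and $N\ge N_0$. Let $X$ have $n=rN$ points, let $t=400r$, and let $\Omega$ be a set of at most $N^r$ indices. Then there are sets $B_\omega\subseteq X$, for $\omega\in\Omega$, such that:
\begin{enumerate}
\item[(i)] $|B_\omega|\le nN^{-1/8}$ for every $\omega$.
\item[(ii)] $|B_\omega\cap B_{\omega'}|\le2nN^{-1/2}$ whenever $\omega\ne\omega'$.
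\item[(iii)] For every $E\subseteq X$ with $|E|\ge nN^{-1/8}$, at most $\sqrt N$ indices satisfy $|E\cap B_\omega|\le\frac12nN^{-3/8}$.
\item[(iv)] For every $Y\subseteq X$ with $|Y|=t$, fewer than $200$ indices satisfy $|Y\cap B_\omega|>t/20$.
\end{enumerate}
\end{lemma}

By (iv), noise adds few traces. Suppose that the concepts $g_\omega$, for $\omega\in\Omega$, have at most $\Pi$ traces on a set $Y$ of $t$ points. Since $Y$ has at most $2^{0.3t}$ subsets of size at most $t/20$, the number of traces on $Y$ of the concepts $g_\omega\oplus B_\omega$ is at most
\begin{equation}\label{eq:traces}
200+2^{0.3t}\,\Pi .
\end{equation}

\subsection{The game}

A \emph{template} is a map $g:X\to\{0,1,*\}$. We work with a finite indexed family $G$ of templates, so two different templates may be equal as maps. A \emph{region} is a subset of $X$ together with a bit, called its \emph{demand}. The game is played between Splitter and an opponent.

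\begin{algorithm}[H]
The data are $X$, $G$, and integers $s_0\ge s_1\ge\dots\ge s_T\ge1$.

\medskip
Round $0$:
\begin{itemize}
\item Splitter chooses a template $g_0$ and $2s_0$ points on which $g_0=1$.
\item The opponent chooses $s_0$ of these points. They form the \emph{initial} region, with demand $0$.
\end{itemize}
Round $j$, for $j=1,\dots,T$:
\begin{itemize}
\item Splitter may discard regions, but keeps at least one. She chooses a template $g_j$ that has not been used before. In each remaining region $P$, she marks a set $P'$ of $2s_j$ points on which $g_j$ equals the demand of $P$.
\item The opponent shrinks each region $P$ to $s_j$ points of $P'$. He also names one region as the \emph{parent}, and creates a new region from $s_j$ of the points marked in the parent. The new region has the opposite demand to its parent.
\end{itemize}
Splitter \emph{scores $k$} if, at the end of some round, there are at least $k$ regions other than the initial one.
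\caption{\bf (The splitting game)}
\end{algorithm}

\begin{lemma}\label{lem:game}
In the setting of Lemma~\ref{lem:noise}, consider a game with $T\le\frac14N^{1/8}$ and $s_T\ge nN^{-1/8}$, in which Splitter has a strategy that scores $k$. Assign distinct indices $\omega(g,m)\in\Omega$ to the pairs $(g,m)\in G\times[M]$. Let $A$ be a distance preserving class that contains, for each such pair, a concept $f_{g,m}$ with
\[
f_{g,m}(x)=g(x)\oplus B_{\omega(g,m)}(x)\qquad\text{whenever }g(x)\ne * .
\]
Then
\[
|A|\ \ge\ \Bigl(\frac{M}{\sqrt N}\Bigr)^{k}\,(4T|G|)^{-T}.
\]
\end{lemma}

\begin{proof}
Each sequence $(m_1,\dots,m_T)\in[M]^T$ will define a play against Splitter's strategy, together with concepts $z_0,z_1,\ldots\in A$. All arbitrary choices below are made by fixed rules, so the first $j$ rounds depend only on $m_1,\dots,m_j$. We maintain the following invariant: after round $j$, the concept $z_j$ equals $1-\sigma$ on every region with demand $\sigma$.

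\emph{The play.} Let $z_0=f_{g_0,1}$. By (i), it equals $1$ on at least $2s_0-s_T\ge s_0$ of the points chosen by Splitter. The opponent takes $s_0$ of those.

In round $j$, write $f_j=f_{g_j,m_j}$ and $B_j=B_{\omega(g_j,m_j)}$. On each marked set $P'$, the concepts $z_{j-1}$ and $f_j$ differ exactly on $P'\setminus B_j$, which has at least $s_j$ points by (i). Walk from $z_{j-1}$ to $f_j$ along a shortest path in $A$, and stop as soon as some marked set contains $s_j$ flipped points. Let $z_j$ be the concept reached. The opponent names the corresponding region as the parent, and takes these $s_j$ flipped points as the new region. Every marked set still has at least $s_j$ unflipped points, and he shrinks each old region to $s_j$ such points. This preserves the invariant. Since we followed a shortest path,
\begin{equation}\label{eq:between}
z_{j-1}(x)=f_j(x)\ \Longrightarrow\ z_j(x)=z_{j-1}(x).
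\end{equation}

Let $\tau\le T$ be the round in which Splitter scores $k$. Choose $k$ non-initial regions that are present at its end, and let $J\subseteq[\tau]$ be the set of rounds in which they were created. The \emph{transcript} of the play consists of $\tau$, $J$, and the template and the parent of each of the rounds $1,\dots,\tau$. We name a parent by the round in which it was created. Thus there are at most $(4T|G|)^T$ transcripts.

\emph{The records.} Fix $j\in J$. Let $\sigma$ be the demand of the region created in round $j$, and let $P'$ be the set marked in its parent in that round. Define
\[
E_j=\bigl\{x\in P':\ g_l(x)=\sigma\text{ for all }j<l\le\tau,\ \text{ and }\ z_\tau(x)=1-\sigma\bigr\}.
\]
By the rules and the invariant, $E_j$ contains what is left of this region after round $\tau$. So $|E_j|\ge s_T$.

We claim that $E_j$ almost misses $B_j$. Let $x\in E_j\cap B_j$. The parent has demand $1-\sigma$, so $z_{j-1}(x)=\sigma$ and $g_j(x)=1-\sigma$. Hence $f_j(x)=\sigma$. If $x$ were in none of $B_{j+1},\dots,B_\tau$, we would also have $f_l(x)=\sigma$ for all $j<l\le\tau$. Then \eqref{eq:between} would give $z_\tau(x)=\sigma$, contrary to $x\in E_j$. So $E_j\cap B_j\subseteq\bigcup_{l>j}(B_j\cap B_l)$. No template is used twice, and therefore (ii) gives
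\[
|E_j\cap B_j|\le T\cdot2nN^{-1/2}\le\tfrac12nN^{-3/8}.
\]
By (iii), at most $\sqrt N$ values of $m$ satisfy $|E_j\cap B_{\omega(g_j,m)}|\le\frac12nN^{-3/8}$, and $m_j$ is one of them. Call its position in this list the \emph{rank} of $m_j$.

\emph{Counting.} Encode $(m_1,\dots,m_T)$ by the concept $z_\tau$, the transcript, the values $m_j$ for $j\notin J$, and the ranks of the $m_j$ for $j\in J$. The sequence can be decoded from left to right. Indeed, let $j\in J$ and suppose that $m_1,\dots,m_{j-1}$ are known. Replaying the game gives Splitter's move in round $j$. The transcript and $z_\tau$ then determine $E_j$, and the rank determines $m_j$. Hence
\[
M^T\le|A|\cdot(4T|G|)^T\cdot M^{T-k}\cdot N^{k/2}.\qedhere
\]
\end{proof}

\section{A class whose best cover is the trivial one}\label{sec:tight}

Independent random templates let Splitter keep all her regions, because most of them meet each demand on about half of each region. We need a large family of small VC dimension in which every large subfamily contains such templates. We obtain it from a random tree.

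Let $k$ be larger than a suitable absolute constant, and let $r\ge24\log k$ be an integer. Set
\[
N=2^{600k},\qquad n=rN,\qquad t=400r,\qquad L=8(k+1).
\]
Let $X$ have $n$ points. Take the rooted tree of depth $L$ in which every internal node has $2^r$ children, and let $\Omega$ be its set of leaves. Since $|\Omega|=2^{rL}\le N^r$, Lemma~\ref{lem:noise} provides a noise set $B_\omega$ for each leaf.

For every non-root node $\nu$ and every $x\in X$, choose $\xi_\nu(x)$ independently. It is $*$ with probability $2^{-8}$, and a uniform bit otherwise. For a leaf $\omega$, let $g_\omega(x)$ be the first value $\xi_\nu(x)\ne*$ on the path from the root to $\omega$, or $0$ if there is none. Our class is
\[
C=\{g_\omega\oplus B_\omega:\ \omega\in\Omega\}.
\]

\begin{lemma}\label{lem:vc}
With probability at least $3/4$, we have $\VCdim(C)<t$.
\end{lemma}

\begin{proof}
Let $|Y|=t$. A point $x$ \emph{passes} a node $\nu$ if all its values on the path from the root to $\nu$, including $\xi_\nu(x)$, are $*$. Call a node \emph{heavy} if at least $t/2$ points of $Y$ pass it. The heavy nodes form a subtree that contains the root.

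For a non-root node $\nu$, the probability that $\xi_\nu=*$ on at least $t/2$ points of $Y$ is at most $2^t2^{-4t}=2^{-3t}$. These events are independent. Let $h=600k$. There are at most $4^h2^{rh}$ subtrees that consist of the root and $h$ other nodes, and at most $(en/t)^t\le N^t=2^{ht}$ sets $Y$. So, except with probability $2^{ht+(r+2)h-3ht}\le2^{-ht}$, every $Y$ has at most $h$ heavy nodes.

Assume this. Given a leaf $\omega$, let $\nu$ be the first node on its path that is not heavy, or $\omega$ itself if there is none. Since $\nu$ is a child of a heavy node, there are at most $h2^r$ possibilities for it. It determines $g_\omega$ on all but at most $t/2$ points of $Y$. So the $g_\omega$ have at most $h2^{r+t/2}\le2^{0.6t}$ traces on $Y$. By \eqref{eq:traces}, $C$ has at most $200+2^{0.9t}<2^t$ traces on $Y$.
\end{proof}

For a leaf $\omega$, let $W_\omega$ be the set of points that pass $\omega$. Its expected size is $w=2^{-8L}n$. A \emph{side node} of $\omega$ is a node that is not on the path to $\omega$, but whose parent is. Define the integers
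\[
s_j=8^{-j}w/16\quad(0\le j\le k),\qquad\rho=16(3k+8).
\]
Note that $s_k=2^{-67k-68}n\ge nN^{-1/8}$. The next lemma says that almost all side nodes meet a given demand.

\begin{lemma}\label{lem:split}
With probability at least $3/4$, the following holds for every leaf $\omega$. First, $|W_\omega|\ge w/2$. Second, for every $P\subseteq W_\omega$ with $|P|\ge s_k$ and every bit $\sigma$, fewer than $\rho$ side nodes $\nu$ of $\omega$ have $\xi_\nu=\sigma$ on less than a quarter of $P$.
\end{lemma}

\begin{proof}
Fix $\omega$, $\sigma$, and a set $R$ of $\rho$ side nodes. Call $x$ \emph{unusual} if $x\in W_\omega$ and $\xi_\nu(x)=\sigma$ for at most $\rho/3$ nodes $\nu\in R$. Each $\xi_\nu(x)$ equals $\sigma$ with probability more than $0.49$. By Hoeffding's inequality, $x$ is unusual with probability at most
\[
2^{-8L}e^{-2(0.15)^2\rho}\le2^{-8L}2^{-\rho/16}.
\]
So the expected number of unusual points is at most $\mu=2^{-3k-8}w=s_k/16$. With probability at least $1-e^{-\mu/3}$, there are fewer than $s_k/8$ of them. Also, $|W_\omega|\ge w/2$ with probability at least $1-e^{-w/8}$. There are at most $2^{rL+1}(L2^r)^\rho=2^{O(rk)}$ triples $(\omega,\sigma,R)$, while $w\ge\mu\ge rN^{7/8}/16$. Hence both bounds hold for all triples with probability at least $3/4$.

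Now suppose that every $\nu\in R$ has $\xi_\nu=\sigma$ on less than a quarter of $P$. By Markov's inequality, at least a quarter of the points of $P$ are unusual. This is impossible, as $|P|/4>s_k/8$.
\end{proof}

Fix values $\xi_\nu(x)$ for which the conclusions of both lemmas hold.

\begin{lemma}\label{lem:large}
Let $A$ be a distance preserving class that contains $g_\omega\oplus B_\omega$ for at least $2^{rL/2}$ leaves $\omega$. Then $|A|\ge2^{rk^2}$ and $\VCdim(A)>rk/700$.
\end{lemma}

\begin{proof}
Call these leaves \emph{good}. Starting at the root, always move to a child with the most good leaves below it, until a leaf $\omega^*$ is reached. Let $n_j$ be the number of good leaves below the node of depth $j$ on this path. Then $n_0\ge2^{rL/2}$, $n_L=1$ and $n_j/n_{j+1}\le2^r$.

Call level $j$ \emph{rich} if $n_j\ge2^{rL/4}$ and $n_j/n_{j+1}\ge2^{r/8}$. The product of the ratios $n_j/n_{j+1}$ over the levels with $n_j\ge2^{rL/4}$ is at least $2^{rL/4}$. The levels that are not rich contribute at most $2^{rL/8}$ to it. So there are at least $L/8=k+1$ rich levels.

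At a rich level $j$, consider the children of the path node that have at least $n_j/2^{r+1}$ good leaves below them. Together they have at least $n_j/2$ good leaves, and each has at most $n_j2^{-r/8}$. So there are at least $2^{r/8}/2\ge k^3/2$ of them. Hence more than $k\rho$ of them are side nodes of $\omega^*$. Each of these side nodes has at least $M=2^{2rk}$ good leaves below it.

For each such side node $\nu$, at each rich level, define a template that equals $\xi_\nu$ on $W_{\omega^*}$ and $*$ elsewhere. Let $G$ be this family, so $|G|\le L2^r$. If $\omega$ lies below $\nu$, then $g_\omega$ agrees with the template of $\nu$ wherever that template is not $*$. Different side nodes have disjoint sets of leaves. So, assigning to each template $M$ good leaves below its node, we see that $A$ contains the concepts required by Lemma~\ref{lem:game}.

Splitter plays $T=k$ rounds with the sizes $s_j$ defined above. She uses a different rich level in each of the rounds $0,\dots,k$, and never discards a region. In round $0$, Lemma~\ref{lem:split} gives a template that equals $1$ on at least $|W_{\omega^*}|/4\ge2s_0$ points. At the start of round $j\ge1$ there are $j\le k$ regions, each a subset of $W_{\omega^*}$ of size $s_{j-1}$. By Lemma~\ref{lem:split}, each region rules out fewer than $\rho$ templates. So some template of the current level meets every demand on at least $s_{j-1}/4=2s_j$ points. Thus Splitter scores $k$, and Lemma~\ref{lem:game} gives
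\[
|A|\ge\Bigl(\frac{2^{2rk}}{2^{300k}\cdot4kL2^r}\Bigr)^k\ge2^{rk^2},
\]
since $k$ and $r$ are large. If $\VCdim(A)\le rk/700$, the Sauer--Shelah Lemma would give $\log|A|\le(rk/700)\log(eN)<rk^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Given $n$ and $d$ as in the theorem, let $r=\lfloor d/400\rfloor$ and $k=\lfloor\log(n/d)/600\rfloor$. If $c$ is small enough, then $k$ is large and $r\ge24\log k$. The class constructed above has VC dimension less than $d$, and its domain has $r2^{600k}\le n$ points. Add points on which all concepts are $0$ until there are $n$. A cover of the new class restricts to a cover of the old one. If it has at most $2^{rL/2}=2^{4r(k+1)}$ classes, one of them satisfies the hypothesis of Lemma~\ref{lem:large}, and has VC dimension more than $rk/700$. Finally, $rk=\Omega(d\log(n/d))$.
\end{proof}

\section{Classes of fixed VC dimension}\label{sec:fixed}

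The strategy above needs VC dimension at least of order $\log k$. To remove this dependence, Splitter discards regions so that the templates she uses have few traces. We first build a class that has no good embedding, and then turn it into one that has no good cover.

\subsection{A strategy with two counters}

Suppose that Splitter holds $a$ regions with demand $0$ and $b$ regions with demand $1$. If the opponent names a parent with demand $0$, she keeps everything. If he names a parent with demand $1$, she discards all regions with demand $1$. So the counters change by
\begin{equation}\label{eq:counters}
(a,b)\to(a,b+1)\qquad\text{or}\qquad(a,b)\to(a+1,0).
\end{equation}
They increase in lexicographic order, and so their sum eventually reaches $k$.

\begin{lemma}\label{lem:hard}
For every $D$ there is a finite class $F$ that has at most $2^{182}$ traces on every set of at most $400$ points, and is not contained in any distance preserving class of VC dimension at most $D$.
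\end{lemma}

\begin{proof}
Let $k=2D+2$ and $T=k^2$. Set $m_T=16k^24^T$. For $j=T-1,\dots,1$, choose a prime $q_j\ge km_{j+1}$ and set $m_j=q_jm_{j+1}$.

\emph{A tree of clusters.} Each node $\nu$ of our tree has at most $k$ disjoint \emph{clusters}, each with a demand. A cluster of a node of depth $j$ is a set of $m_j$ points. The union of the clusters of $\nu$ is its \emph{hull} $H_\nu$, and the union of those with demand $1$ is denoted $S_\nu$. The root has depth $1$, and a single cluster $X_0$ with demand $0$. A node with $k$ clusters is a leaf.

Let $\nu$ be a node of depth $j$ with fewer than $k$ clusters, and let $q=q_j$. Identify its $i$-th cluster with $I_i\times\mathbb F_q$, where the $I_i$ are disjoint subsets of $\mathbb F_q$ of size $m_{j+1}$. This places $H_\nu$ in the plane $\mathbb F_q^2$. The node has one child for each pair $(\alpha,\gamma)$ with $\alpha\in\mathbb F_q$ and $\gamma\in\{0,2,\dots,q-3\}$. The \emph{first line} of this child is $y=\alpha x+\gamma$, and its \emph{second line} is $y=\alpha x+\gamma+1$. No line belongs to two children.

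Distribute the children among the clusters of $\nu$ as evenly as possible, so that each cluster gets at least $q^2/(4k)$ of them. A child assigned to the cluster $U$ has the following clusters:
\begin{itemize}
\item The intersection of $U$ with the second line, with the demand opposite to that of $U$.
\item The intersections of the clusters of $\nu$ with the first line, with unchanged demands. If $U$ has demand $1$, those with demand $1$ are omitted.
\end{itemize}
These clusters are disjoint and have $m_{j+1}$ points each. The numbers of clusters with demands $0$ and $1$ follow \eqref{eq:counters}, so every path reaches a leaf by depth $T$. The hull of a child is contained in that of its parent, and the hulls of two siblings share at most $4$ points.

\emph{The sets $S_\nu$ have few traces.} Let $t=400$. First let $Y\subseteq X_0$ satisfy $5\le|Y|\le t$. The nodes whose hulls contain $Y$ form a path from the root. We bound the number of sets $S_\nu\cap Y$ along this path. Divide the path into \emph{phases}, on each of which the counter $a$ is constant.

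Within a phase, a point that stays in the hull cannot pass from demand $1$ to demand $0$. So the sets $S_\nu\cap Y$ of the last phase form a chain, and there are at most $t+1$ of them.

An earlier phase ends at a node $\lambda$ whose successor on the path is assigned to a cluster $U$ of $\lambda$ with demand $1$. The points of $Y\setminus U$ survive this step, so they have demand $0$ at $\lambda$, and hence throughout the phase. Also, $U$ lies in a single cluster of each node $\nu$ of the phase. So $S_\nu\cap Y$ is either empty or $U\cap Y$. The cluster $U$ of a later phase lies in a single cluster of $\lambda$. Hence the sets $U$ of any two phases are nested or disjoint, and the earlier phases contribute at most $2t$ traces. Altogether the path contributes at most $3t+1$ traces.

Now let $Z\subseteq X_0$ be any set of at most $t$ points. The sets $Y=H_\nu\cap Z$ that contain five given points form a chain. So there are at most $t\binom t5$ such sets with $|Y|\ge5$. Every other node has $|S_\nu\cap Z|\le4$. Thus the sets $S_\nu$, together with $X_0$, have at most
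\[
1+\sum_{i\le4}\binom ti+t\binom t5(3t+1)\le t^7
\]
traces on $Z$.

\emph{The class.} Let $n'$ be a large multiple of $4^T$, let $X=X_0\times[n']$, and let $N=|X|$. The family $G$ consists of the all-one template and, for each node $\nu$, the indicator function of $S_\nu\times[n']$. Note that $T$ and $|G|$ do not depend on $n'$. Apply Lemma~\ref{lem:noise} with $r=1$ and $\Omega=G\times[M]$, where $M=\lfloor N/|G|\rfloor$. Let
\[
F=\{g\oplus B_{(g,m)}:\ g\in G,\ m\in[M]\}.
\]
By \eqref{eq:traces}, $F$ has at most $200+2^{120}\cdot400^7\le2^{182}$ traces on any $400$ points, and hence on any smaller set.

\emph{The strategy.} Let $s_0=N/2$, and $s_j=4^{-j}m_jn'$ for $j\ge1$. In round $0$ Splitter uses the all-one template. In round $1$ she uses the template of the root, and marks the whole initial region. In general, in round $j$ she uses a node $\nu$ of depth $j$. She holds one region for each cluster $V$ of $\nu$, with the same demand as $V$, and its marked set lies in $V\times[n']$. If $\nu$ is a leaf, this round ends with $k+1$ regions, and she scores $k$.

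Otherwise, let $U$ be the cluster of the parent named by the opponent. Splitter discards regions according to \eqref{eq:counters}, and looks for a suitable child of $\nu$ assigned to $U$. She holds at most $k$ regions. Each such region $P$ has density $\delta=4^{-j}$ in $V\times[n']$, for a cluster $V$ of $\nu$. Consider the density of $P$ in $(V\cap\Lambda)\times[n']$, where $\Lambda$ is a uniformly random non-vertical line. The values of $\Lambda$ at distinct abscissas are uniform and pairwise independent. So this density has mean $\delta$ and variance at most $\delta/m_{j+1}$. By Chebyshev's inequality, it is below $\delta/2$ for at most $4q^2/(\delta m_{j+1})$ lines.

Over all regions, these lines rule out at most $4kq^2/(\delta m_{j+1})<q^2/(4k)$ children. So some child assigned to $U$ remains. Each region has at least $\delta m_{j+1}n'/2=2s_{j+1}$ points above the corresponding cluster of this child. Here the new region corresponds to the cluster on the second line. On these points the template of the child equals the demand, so Splitter can play round $j+1$.

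Thus Splitter scores $k$. For large $n'$ we have $T\le\frac14N^{1/8}$ and $s_T\ge N^{7/8}$. By Lemma~\ref{lem:game}, every distance preserving $A\supseteq F$ satisfies $|A|\ge c_DN^{k/2}=c_DN^{D+1}$, where $c_D>0$ depends only on $D$. For large $n'$ this exceeds the Sauer--Shelah bound for VC dimension $D$.
\end{proof}

\subsection{From embeddings to covers}

We amplify $F$ in two steps, using two classical tools. The first is a hypergraph with small intersections and no large independent set \cite{EH66}. The second is the position of the first difference between two strings, as in the stepping-up constructions of Ramsey theory \cite{EHR65}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $F$ be given by Lemma~\ref{lem:hard}. Put $t=400$ and $\Pi=2^{182}$, and let $\ell$ be large. Constants in the asymptotic notation may depend on $F$ and $\eps$.

\emph{First step.} We need a family of $|F|$-element subsets of $[\ell]$, called edges, such that any two edges share at most one element, and every set of at least $\eps\ell$ elements contains an edge. Choose $\lceil\ell^{3/2}\rceil$ edges independently and uniformly. By the Chernoff bound and a union bound over $2^\ell$ sets, with high probability every set of at least $\eps\ell$ elements contains $\Omega(\ell^{3/2})$ of them. The expected number of pairs of edges that share two elements is $O(\ell)$. Fix an outcome with the first property and with $O(\ell)$ such pairs, and delete one edge from each pair.

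Let $Z$ consist of a disjoint copy $X_e$ of the domain of $F$ for each edge $e$, and one more point $z_0$. Match the elements of each edge bijectively with the concepts of $F$. For $j\in[\ell]$, define a concept $h_j$ on $Z$ as follows. On $X_e$ with $j\in e$, it is the concept matched with $j$. Everywhere else it is $0$. Let $h_{\ell+1}$ be the all-one concept.

A set of at most $t$ points of $Z$ meets at most $t$ of the $X_e$. At most $\binom t2$ indices $j$ lie in two of the corresponding edges, and the other indices in $[\ell]$ give at most $1+t\Pi$ traces. So $h_1,\dots,h_{\ell+1}$ have at most $2t\Pi$ traces on this set.

\emph{Second step.} For $u,\theta\in\{0,1\}^\ell$, let $\Delta(u,\theta)$ be the first position in which they differ, or $\ell+1$ if they are equal. Define the class $C_\ell=\{c_\theta:\theta\in\{0,1\}^\ell\}$ on the domain $\{0,1\}^\ell\times Z$ by
\[
c_\theta(u,z)=h_{\Delta(u,\theta)}(z).
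\]
Since $c_\theta(u,z_0)=1$ only for $u=\theta$, we have $|C_\ell|=2^\ell$.

Consider $t$ points $(u_i,z_i)$. Given $\theta$, let $u^*$ be a string $u_i$ that maximizes $\Delta(u_i,\theta)$, and let $j$ be the maximum. Then $\Delta(u_i,\theta)=\min\{\Delta(u_i,u^*),j\}$ for all $i$. So the trace of $c_\theta$ is determined by $u^*$, the set $\{i:\Delta(u_i,u^*)\ge j\}$, and the trace of $h_j$ on the $z_i$. There are at most $t\cdot t\cdot2t\Pi<2^t$ possibilities. Hence $\VCdim(C_\ell)<400$.

Now let $A$ be distance preserving with $\VCdim(A)\le D$, and let $\Theta=\{\theta:c_\theta\in A\}$. For $u\in\Theta$, consider the set
\[
J_u=\{\Delta(u,\theta):\ \theta\in\Theta,\ \theta\ne u\}.
\]
If $J_u$ contained an edge $e$, the restriction of $A$ to $\{u\}\times X_e$ would contain a copy of $F$, contrary to Lemma~\ref{lem:hard}. So $|J_u|<\eps\ell$. In other words, the binary tree of prefixes of $\Theta$ branches fewer than $\eps\ell$ times along each path from the root to a leaf. Hence $|A\cap C_\ell|=|\Theta|\le2^{\eps\ell}$.

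\emph{Conclusion.} Let $\ell=\lfloor0.9\log n\rfloor$ and $p=\lfloor d/400\rfloor\ge d/800$. Let $C$ be the product of $p$ copies of $C_\ell$ on disjoint domains. It has $O(p2^\ell\ell^{3/2})$ points, which is at most $n$ for large $n$. Add points on which all concepts are $0$ until there are $n$. The VC dimension is additive under products, so $\VCdim(C)\le d$. Also $|C|=2^{p\ell}\ge n^{d/1000}$ for large $n$. Let $A$ be a distance preserving class of VC dimension at most $D$ on this domain. Applying the previous paragraph to its restriction to each copy gives $|A\cap C|\le2^{\eps p\ell}=|C|^\eps$.
\end{proof}

\section{Discussion}

We determined, up to a constant factor and for $n$ up to doubly exponential in $d$, the compression that can be obtained from covers by extremal classes. It is the compression given by Occam's razor. The obstruction comes from shortest paths alone. By Lemma~\ref{lem:large}, making a class $C$ distance preserving can increase its size to $|C|^{\Omega(\log(n/d))}$.

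These results do not settle the conjecture of Floyd and Warmuth. In fact, the classes of Theorem~\ref{thm:fixed} are products of $O(d)$ classes of constant VC dimension, so they have schemes of size $O(d)$ by \cite{MY16}. A class can thus be compressed optimally although every extremal class of bounded dimension contains only a tiny part of it.

For fixed $d$, Theorem~\ref{thm:fixed} is optimal in the number of classes, up to the constant in the exponent. It does not give the optimal cost when $D$ may grow with $n$. We expect that the trivial cover is optimal there too.

\begin{conjecture}
In Theorem~\ref{thm:tight}, the condition $d\ge10^4\log\log(n/d)$ can be replaced by $d\ge d_0$, for an absolute constant $d_0$.
\end{conjecture}

For embeddings, the cover by single concepts gives no upper bound. Is every class $C$ on $n$ points contained in an extremal class whose VC dimension is polynomial in $\log|C|+\log n$? The regions in the splitting game shrink by at least half in each round, so a negative answer would need a new argument.

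\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Put each point into each $B_\omega$ independently with probability $N^{-1/4}$. We show that each of the four properties fails with a probability that tends to $0$ as $N\to\infty$, uniformly in $r$.

(i) The size of $B_\omega$ has mean $rN^{3/4}$, and twice this mean is at most $nN^{-1/8}$ for large $N$. So the failure probability is at most $N^re^{-rN^{3/4}/3}$.

(ii) The size of $B_\omega\cap B_{\omega'}$ has mean $nN^{-1/2}=rN^{1/2}$. So the failure probability is at most $N^{2r}e^{-rN^{1/2}/3}$.

(iii) Fix $E$. The sizes $|E\cap B_\omega|$ are independent, and each has mean at least $nN^{-3/8}=rN^{5/8}$. A union bound over $E$ and over sets of $\lceil\sqrt N\rceil$ indices bounds the failure probability, for large $N$, by
\[
2^{rN}\bigl(N^re^{-rN^{5/8}/8}\bigr)^{\lceil\sqrt N\rceil}\le2^{rN}e^{-rN^{9/8}/16}.
\]

(iv) Fix $Y$. The events $|Y\cap B_\omega|>t/20$ are independent, and each has probability at most $2^tN^{-t/80}$. There are at most $(en/t)^t\le N^t$ sets $Y$, and at most $N^r=N^{t/400}$ indices. So the failure probability is at most
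\[
N^t\bigl(N^{t/400}\,2^tN^{-t/80}\bigr)^{200}=\bigl(2^{200}/N\bigr)^t.
\]

Hence all four properties hold with positive probability once $N$ exceeds an absolute constant. \qed

\end{document}
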